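# Approximation Bounds and Thresholds for Multifacility Weber Problems Using Concave Powers of Distance

Claude

*Autonomous unpublished manuscript*

This paper considers the multifacility Weber problem in $N$ dimensions when cost is the $K$th power of distance and $0<K<1$. For Euclidean distances, two convex Weber problems and a random rounding give a lower bound and a solution whose expected cost is at most $12(2\sqrt N)^K$ times that bound. For any fixed norm, the threshold factor for estimating the optimal cost in polynomial time is identified; the hardness half assumes that unique games are NP-hard. This factor has exact order $N^{K/2}/\log N$ for $l_p$ distances with fixed $K$ and fixed $2\le p<\infty$. As $K$ increases to 1 it tends to a projection constant, which is $4/\pi$ in the Euclidean plane.

---

ECONOMIES OF SCALE in transportation are modeled by charging for a power $K<1$ of distance. Cooper (1968) studied this model for one facility and Euclidean distances. Morris (1981) carried it to $l_p$ distances and to many interacting facilities. For $1\le p\le2$ he showed that a smoothed Weiszfeld iteration is a descent method. When $K<1$, however, only stationarity could be assured. He reported frequent entrapment at small $K$ and pointed out that no rational stopping rule was available.

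This paper asks how close to the global optimum one can provably come when the number of facilities is unrestricted. The problem turns out to have a convex relaxation which is itself an ordinary Weber problem. It supplies a lower bound and a performance guarantee that does not depend on the weights or on the numbers of facilities and demand points.

There are also limits to what can be guaranteed. Consider the Euclidean plane and any rational $K<1$ close enough to 1. A factor of 1.28 is attainable in expectation, but, given the hardness of unique games, a factor of 1.27 is NP-hard. Thus the difficulty does not vanish as the convex case $K=1$ is approached. For rectangular distances it does.

The problem is first formalized, and the algorithm and its guarantee follow. The approximation threshold is then identified, and finally it is evaluated for large $N$ and for $K$ near 1.

## 1. FORMALIZATION

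Let $\|\cdot\|$ be a norm on $\mathbb R^N$ and let $|\cdot|$ denote a Euclidean norm. Throughout,

$$0<K<1,\qquad \eta=1-K,\qquad \theta=\eta/K .$$

The *nodes* are $m$ new facilities and $n\ge1$ demand points. Each unordered pair of nodes has a weight $w_{uv}\ge0$. The problem is

$$\text{minimize } C(x)=\sum_{uv}w_{uv}\|x_u-x_v\|^K,\qquad x_j=a_j\text{ for each demand point } j. \tag{1}$$

Denote the minimum by $C^*$. The function $\|x-y\|^K$ satisfies the triangle inequality, a fact used below without comment. A weight between two demand points adds no generality, since it may be replaced by a new facility linked to both. Facilities not chained to any demand point may be put at $a_1$.

For probability measures $\mu,\nu$ let $W(\mu,\nu)$ be the least value of $E\|y-y'\|^K$ over couplings of $y\sim\mu$ and $y'\sim\nu$. This is a metric. A *mixed solution* gives each node a finitely supported probability measure $\mu_u$, where $\mu_j$ is the point mass at $a_j$. Its cost is

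$$F(\mu)=\sum_{uv} w_{uv}W(\mu_u,\mu_v).$$

Let $\Gamma\ge1$ be the least constant such that

$$C^*\le\Gamma F(\mu)\quad\text{for all instances and all mixed solutions.} \tag{2}$$

It depends only on the norm and on $K$.

Work on Weiszfeld methods such as Brimberg and Love (1993), Rosen and Xue (1993) and Lai et al. (2024) concerns $K\ge1$. The results closest to ours come from elsewhere. Problem (1) is a continuous relative of metric labeling (Kleinberg and Tardos 2002) and of 0-extension (Călinescu et al. 2005; Chen and Zhu 2026). Mixed solutions form the earthmover relaxation of Chekuri et al. (2004). For finite label sets, Manokaran et al. (2008) converted gaps in that relaxation into unique games hardness, and Section 4 adapts their method.

A coupling theorem of Li and Anantharam (2019) implies $\Gamma\le10.55N^{K/2}/(1-K)$ for Euclidean distances. Their rounding gives $x_u$ the law $\mu_u$. They show that such roundings must lose a factor of order $N^{K/2}$, and that for $N\ge2$ the loss is unbounded as $K\to1$. The roundings below do not preserve these laws, and they pass both barriers. Their lower bounds therefore do not apply to $\Gamma$, and new ones are proved in Sections 5 and 6.

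In statements about computation, the data are rational, $K$ is a fixed rational number, and the norm can be evaluated to any precision in polynomial time. If $C^*>0$, two distinct demand points are joined by a chain of positive weights. Hence $C^*\ge2^{-P}$, with $P$ polynomial in the input length. Similarly, some optimal solution lies within $2^P$ of the demand points. Algorithms are described in exact arithmetic. Working to polynomially many bits costs an arbitrarily small additional factor $1+\epsilon$.

**PROPERTY 1.** *Given a bounded set and $\epsilon>0$, there is a $(1+\epsilon)$-Lipschitz map of $\mathbb R^N$ which fixes that set pointwise and has bounded range.*

*Proof.* Let the set lie in $\|x\|\le\rho$. Map $x$ to $\psi(x)x$, where $\psi(x)=\min\{1,(1-\epsilon\ln(\|x\|/\rho))_+\}$. For $\|x\|\le\|y\|$, the images differ by at most $\|x-y\|+\epsilon\|x\|\ln(\|y\|/\|x\|)\le(1+\epsilon)\|x-y\|$. ∎

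## 2. THE ALGORITHM

Let distances be Euclidean. By Schoenberg (1937), there is a map $\Phi$ of $\mathbb R^N$ into Hilbert space with $|\Phi(x)-\Phi(y)|=|x-y|^K$. Factoring a Gram matrix therefore gives points $\hat a_j\in\mathbb R^n$ with $|\hat a_i-\hat a_j|=|a_i-a_j|^K$. Set

$$L=(2/\eta)^\eta,\qquad \beta=\begin{cases}1,&N=1,\\2\sqrt N,&N\ge2,\end{cases}\qquad \lambda=\Big(\frac{\theta\beta}{eK}\Big)^K .$$

*Step 1.* Solve the convex Weber problem

$$\text{minimize } H(z)=\sum w_{uv}|z_u-z_v|,\qquad z_u\in\mathbb R^n,\quad z_j=\hat a_j, \tag{3}$$

and let $H^*$ be its value. From the solution compute

$$r_u=L\min_j|z_u-\hat a_j|,\qquad r_{uv}=\tfrac12\big(r_u+r_v+L|z_u-z_v|\big).$$

Note that $r_{uv}\ge\max(r_u,r_v)$.

*Step 2.* Solve the convex Weber problem

$$\text{minimize } H'(b)=\sum w_{uv}\,r_{uv}^{-\theta}\,|b_u-b_v|,\qquad b_u\in\mathbb R^N, \tag{4}$$

with $b_u=a_j$ whenever $z_u=\hat a_j$. Pairs with $r_{uv}=0$ then have $b_u=b_v$ and are omitted.

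*Step 3.* Draw $U$ uniformly from $[0,1]$ and call the numbers $e^{U+k}$, $k\in\mathbb Z$, *levels*. Let $\ell(r)$ be the least level that is at least $r$, with $\ell(0)=0$. For each level $\ell$ construct a random map $R_\ell$ of mesh $g=(\lambda\ell)^{1/K}$, as follows.

- If $N=1$, then $R_\ell(x)$ is the point nearest $x$ in a uniformly shifted copy of $g\mathbb Z$.
- If $N\ge2$, let points arrive in $\mathbb R^N$ as a Poisson process, uniform in space and time. Then $R_\ell(x)$ is the first arrival within $g/2$ of $x$.

Let $R_0$ be the identity, and return $x_u=R_{\ell(r_u)}(b_u)$.

Problems (3) and (4) have $p=2$ and $K=1$. Morris's iteration converges to the optima of their smoothed versions, and interior point methods solve them in polynomial time (Xue and Ye 1997). Step 3 needs only the levels $\ell(r_u)$ and the arrivals in the union of the balls about the $b_u$. The expected work is therefore polynomial, even when $N$ is part of the input.

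The partition by random balls is that of Charikar et al. (1998). Matching the mesh to the distance from the fixed points follows Călinescu et al. (2005) and Lee and Naor (2005).

**PROPERTY 2.** *$H^*\le F(\mu)$ for every mixed solution. In particular, $H^*\le C^*$.*

*Proof.* The points $z_u=\int\Phi\,d\mu_u$ satisfy $|z_u-z_v|\le W(\mu_u,\mu_v)$. Project them orthogonally on the affine hull of the $\Phi(a_j)$, which is congruent to that of the $\hat a_j$. ∎

Thus $C(x)-H^*$ bounds the suboptimality of any trial solution. The next section shows that a fixed multiple of $H^*$ can always be reached.

## 3. PERFORMANCE PROOF

A Hadamard space is a complete CAT(0) space. Two results about such spaces are needed.

- A warped product of Hadamard spaces with a positive convex warping function is a Hadamard space (Alexander and Bishop 1998).
- A Lipschitz map from a subset of Euclidean space into a Hadamard space extends to the whole space with the same constant (Lang and Schroeder 1997).

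**LEMMA 1.** *The minimum in (4) is at most $(L/K)H(z)$.*

*Proof.* For $\epsilon>0$ give $Y=[0,\infty)\times\mathbb R^N$ the squared length element

$$ds^2+K^2(s+\epsilon)^{-2\theta}|dx|^2 .$$

Since $(s+\epsilon)^{-\theta}$ is positive and convex, $Y$ is a Hadamard space.

Let $d=|a_i-a_j|$. Travel from $(0,a_i)$ up to height $s=(\eta d/2)^K$, then across, and then down to $(0,a_j)$. The length is at most

$$2(\eta d/2)^K+Kd(\eta d/2)^{-\eta}=Ld^K .$$

Hence $\hat a_j\mapsto(0,a_j)$ is $L$-Lipschitz. Extend this map to $\mathbb R^n$ and let $(s_u,b_u)$ be the image of $z_u$.

Height is a 1-Lipschitz function on $Y$, so $s_u\le r_u$. The geodesic between the images of $z_u$ and $z_v$ has length at most $L|z_u-z_v|$, and so it never rises above $r_{uv}$. Therefore

$$K(r_{uv}+\epsilon)^{-\theta}|b_u-b_v|\le L|z_u-z_v|\quad\text{for all }u,v.$$

Taking $v$ to be a demand point shows that the $b_u$ stay bounded as $\epsilon\to0$. Any limit point is feasible in (4) and has the required cost. ∎

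**LEMMA 2.** *A map $R=R_\ell$ of mesh $g$ satisfies $|R(x)-x|\le g/2$ and*

$$E|R(x)-R(y)|^K\le\beta g^{-\eta}|x-y| .$$

*Proof.* The first assertion is immediate. If $N=1$, then $|R(x)-R(y)|$ is an integer multiple of $g$ with mean $|x-y|$, which gives the second.

Let $N\ge2$. The volumes $V_N$ of the unit balls satisfy $V_{N-1}/V_N\le\sqrt N/2$. We have $R(x)\ne R(y)$ only if the first arrival in the union of the two balls lies in their symmetric difference. This has probability at most

$$4(V_{N-1}/V_N)|x-y|/g\le\beta|x-y|/g .$$

Dividing the segment from $x$ to $y$ into $k$ equal parts gives

$$E|R(x)-R(y)|^K\le(\beta|x-y|/g)\,(g+|x-y|/k)^K .$$

Let $k\to\infty$. ∎

The levels have intensity $d\ell/\ell$, so

$$E\sum_{r\le\ell<r'}\ell=r'-r\qquad(0\le r\le r'). \tag{5}$$

**THEOREM 1.** *For Euclidean distances the algorithm returns a feasible $x$ with*

$$H^*\le C^*\le E\,C(x)\le A(K)\beta^KH^*,\qquad A(K)=(2e)^\eta K^{-2K}\eta^{-2\eta}.$$

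*Here $A(K)<12$, and $A(K)\to1$ as $K\to1$.*

*Proof.* Fix a pair with $r_{uv}>0$ and put $\ell^*=\ell(r_{uv})$. Pass from $x_u$ to $R_{\ell^*}(b_u)$ one level at a time. The step from $\ell$ to $e\ell$ has $K$th power at most $e\lambda\ell$. By (5), the expected total is at most $e\lambda(r_{uv}-r_u)$. This also holds when $r_u=0$, because $R_\ell(b_u)\to b_u$ as $\ell\to0$.

Do the same for $v$, and apply Lemma 2 at level $\ell^*\ge r_{uv}$. Since $2r_{uv}-r_u-r_v=L|z_u-z_v|$,

$$E|x_u-x_v|^K\le e\lambda L|z_u-z_v|+\beta(\lambda r_{uv})^{-\theta}|b_u-b_v| .$$

Pairs with $r_{uv}=0$ cost nothing. Summing and using Lemma 1,

$$E\,C(x)\le L\big(e\lambda+\beta\lambda^{-\theta}/K\big)H^*=(Le\lambda/\eta)H^*=A(K)\beta^KH^* .$$

The inequality of the means gives $\sqrt{A(K)}=(\sqrt{2e}/\eta)^\eta(1/K)^K\le\sqrt{2e}+1<\sqrt{12}$. The limit is clear from the formula. ∎

By Markov's inequality, an expected $O(1/\epsilon)$ repetitions of Step 3 reach $C(x)\le(1+\epsilon)A(K)\beta^KH^*$. This is a stopping rule which can be checked and which is met with probability one.

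Other norms reduce to the line. Take vectors $v_i$ and linear functionals $\phi_i$ such that, for all $x$,

$$x=\sum_{i=1}^q\phi_i(x)v_i,\qquad \sum_{i=1}^q|\phi_i(x)|\,\|v_i\|\le\gamma'\|x\|. \tag{6}$$

**COROLLARY 1.** *Given (6), a solution with $E\,C(x)\le A(K)q^\eta\gamma'^KF(\mu)$ for every mixed $\mu$ can be found in expected polynomial time.*

*Proof.* Apply the algorithm on the line with demand points $\phi_i(a_j)$, obtaining locations $\xi^i_u$. Put $x_u=\sum_i\xi_u^iv_i$. Let $(y,y')$ be an optimal coupling of $\mu_u$ and $\mu_v$. Theorem 1 and Property 2 give

$$E\,C(x)\le A(K)\sum_{uv}w_{uv}\,E\sum_i\big(\|v_i\|\,|\phi_i(y-y')|\big)^K .$$

By Hölder's inequality, the inner sum is at most $q^\eta\gamma'^K\|y-y'\|^K$. ∎

An Auerbach basis gives $q=N$ and $\gamma'\le N$, so $\Gamma<12N$ for every norm and every $K$. For $l_p$ distances the coordinate basis gives the factor $A(K)N^{1-K/p}$.

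## 4. THE APPROXIMATION THRESHOLD

From here on, running times refer to a fixed norm, and hence to a fixed $N$.

**LEMMA 3.** *For fixed $\epsilon>0$, one can list in polynomial time a set of sites which supports a solution of cost at most $(1+\epsilon)C^*$.*

*Proof.* Let $\rho(x)$ be the distance from $x$ to the nearest demand point. At negligible cost, we may assume that each location in an optimal solution has $\rho=0$ or $2^{-P}\le\rho\le2^P$, with $P$ polynomial. Leave those with $\rho=0$ in place and give them $g=0$.

Fix a large integer $M$. Draw $Z$ uniformly from $[M,2M]$ and $V$ uniformly from $[0,1]^N$. Move every other location $x$ to

$$x'=g\lfloor x/g+V\rfloor,\qquad g=g(x)=2^{\lfloor\log_2\rho(x)-Z\rfloor}.$$

Then $\|x'-x\|\le cg$, where $c$ is the diameter of the unit cube. So $x'$ is a point of $g\mathbb Z^N$ within $(2^{2M+1}+c)g$ of a demand point. There are $O(nP)$ such points. These and the demand points are the sites.

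Let $\rho(x)\ge\rho(y)$, $\rho(x)>0$ and $d=\|x-y\|$. Then

$$E\|x'-y'\|^K\le d^K+E\big[(2cg(x))^K;\ x'\ne y'\big].$$

The event $g(x)\ne g(y)$ has probability at most $\min\{1,2d/\rho(x)\}\le(2d/\rho(x))^K$. It therefore contributes at most $(4c2^{-M}d)^K$.

Each common value $g=2^k$ has probability at most $1/M$. Given that value, $x'\ne y'$ has probability at most $\min\{1,\|x-y\|_1/g\}$. The geometric sum over $k$ contributes $O(d^K/M)$. Taking $M$ large proves the lemma. ∎

A *unique game* consists of a distribution on the edges $\alpha\omega$ of a bipartite graph and, for each edge, a permutation $\pi_{\alpha\omega}$ of $\{1,\dots,\Lambda\}$. Its value is the greatest probability, over labelings $\sigma$ of the vertices, that $\pi_{\alpha\omega}(\sigma(\omega))=\sigma(\alpha)$. Consider the following statement.

**(UG)** *For each $\zeta>0$ there is a $\Lambda$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.*

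This was conjectured by Khot (2002), and a proof is given in the recent preprint of OpenAI (2026). It is listed as a hypothesis where it is used.

We also need Theorem 4.4 of Mossel et al. (2010). Fix a probability measure on a finite set, and $0<t<1$. Let $y$ have $\Lambda$ independent coordinates with that law, and obtain $\tilde y$ by resampling each with probability $t$. There are $d$ and $\iota>0$, independent of $\Lambda$, with the following property. If $f$ has values in $[0,1]$, mean $\bar f$, and all degree-$d$ influences at most $\iota$, then

$$Ef(y)f(\tilde y)\le\Pi(\bar f)+t .$$

Here $\Pi(s)$ is the probability that two standard normal variables with correlation $1-t$ both fall below their $s$-quantile. The function $s-\Pi(s)$ is concave, vanishes at 0 and 1, and equals $\arccos(1-t)/2\pi$ at $1/2$. Consequently such an $f$ satisfies

$$Ef(y)(1-f(\tilde y))\ge\tfrac13\sqrt t\,\bar f(1-\bar f)-t. \tag{7}$$

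Degree-$d$ influences are convex in $f$. For $f$ with values in $[0,1]$, each is at most 1 and their sum is at most $d$.

**LEMMA 4.** *Fix an instance with rational data, a mixed solution $\mu$ with rational probabilities, and $\epsilon>0$. For sufficiently small $\zeta$ and each fixed $\Lambda$, a unique game can be converted in polynomial time to an instance of (1) whose optimum is*

- *at most $F(\mu)+\epsilon$ if the game has value at least $1-\zeta$;*
- *at least $(C^*-\epsilon)/(1+\epsilon)$ if the game has value at most $\zeta$.*

*Proof.* Keep the demand points. Create a facility $(u,\omega,y)$ for each original facility $u$, each right vertex $\omega$, and each $y\in(\operatorname{supp}\mu_u)^\Lambda$.

Draw a left vertex $\alpha$ from its marginal distribution. Let $X_u(y)$ denote the location of $(u,\omega,y\circ\pi_{\alpha\omega})$, where the edge at $\alpha$ is drawn afresh at each occurrence. For a demand point put $X_j=a_j$. The new objective is

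$$\hat C=\sum_{uv}w_{uv}E\|X_u(y)-X_v(y')\|^K+t^{-3/4}\sum_uE\|X_u(y)-X_u(\tilde y)\|^K .$$

In the first sum the pairs $(y_i,y_i')$ are independent draws from an optimal coupling of $\mu_u$ and $\mu_v$. In the second, $y\sim\mu_u^\Lambda$. Constants below may depend on the fixed instance, on $\mu$ and on $\epsilon$.

Suppose a labeling $\sigma$ has value at least $1-\zeta$. Locate $(u,\omega,y)$ at $y_{\sigma(\omega)}$. On satisfied edges $X_u(y)=y_{\sigma(\alpha)}$, so

$$\hat C\le F(\mu)+O(t^{1/4}+\zeta t^{-3/4}). \tag{8}$$

Suppose instead that the value is at most $\zeta$. By Property 1, at the price of a factor $1+\epsilon$ we may confine all locations to a fixed bounded set. It remains to show that $\hat C\ge C^*-\epsilon$ for such locations, and we may assume $\hat C\le C^*$.

A randomly shifted cubic grid of side $\tau$ separates points differing by $h$ with probability at most $(\|h\|_1/\tau)^K$. So for some shift, each pair $X_u(y),X_u(\tilde y)$ is separated with probability $O_\tau(t^{3/4})$. For each of the $O_\tau(1)$ cells $S$ meeting the bounded set, define

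$$f_{\alpha uS}(y)=\Pr\{X_u(y)\in S\mid\alpha\}.$$

Take $d,\iota$ so that (7) holds for all the $\mu_u$. Call $\alpha$ *bad* if some $f_{\alpha uS}$ has a coordinate $i$ of degree-$d$ influence above $\iota$.

We decode as in Khot et al. (2007). Give a bad $\alpha$ such a label $i$. For each $\omega$, list the coordinates having degree-$d$ influence at least $\iota/2$ on some indicator $y\mapsto1\{(u,\omega,y)\text{ lies in }S\}$. The lists have size $O_\tau(d/\iota)$. Label $\omega$ at random from its list. By convexity, a random edge at a bad $\alpha$ has $\pi_{\alpha\omega}^{-1}(i)$ on the list with probability at least $\iota/2$. Hence $\Pr\{\alpha\text{ is bad}\}=O_{\tau,t}(\zeta)$.

Given $\alpha$, let $X_u'$ be an independent copy of $X_u(y)$, $y\sim\mu_u^\Lambda$. Summing (7) over the cells shows that $X_u(y)$ and $X_u'$ lie in different cells with probability $O_\tau(t^{1/4})+O_{\tau,t}(\zeta)$. The $X'_u$ form a feasible solution of the original instance. By the triangle inequality,

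$$C^*\le E\,C(X')\le\hat C+O(\tau^K)+O_\tau(t^{1/4})+O_{\tau,t}(\zeta).$$

Choose $\tau$, then $t$, then $\zeta$ to make the errors here and in (8) less than $\epsilon$. ∎

**THEOREM 2.** *Fix the norm and $K$.*

*(a) For each $\epsilon>0$, a lower bound on $C^*$ that is within a factor $(1+\epsilon)\Gamma$ of $C^*$ can be computed in polynomial time.*

*(b) Assuming (UG), it is NP-hard to approximate $C^*$ within any fixed factor in $[1,\Gamma)$.*

*Proof.* Minimizing $F$ over measures on the sites of Lemma 3 is a linear program of polynomial size in the measures and their couplings. Its value $F^*$ satisfies $F^*/(1+\epsilon)\le C^*\le\Gamma F^*$, which proves (a).

For (b), take an instance and a mixed solution with $C^*/F(\mu)$ close to $\Gamma$. Perturb the data and probabilities to rational values, rounding weights upward, and apply Lemma 4. ∎

Part (a) estimates the optimal cost. The upper bounds on $\Gamma$ below also come with algorithms that produce locations.

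## 5. GROWTH WITH THE DIMENSION

Multiplying the norm by a constant does not change $\Gamma$, so assume $\|x\|\ge|x|$. Let $G$ be a standard normal vector in $\mathbb R^N$, and put

$$Q=(E\|G\|^2)^{1/2}\ge\sqrt N .$$

The first lemma smooths the measures and samples from all of them with one Poisson process, as Li and Anantharam do. Choosing the amount of smoothing at random saves a logarithm.

**LEMMA 5.** *Let $M=(2Q)^K/(K\eta\ln2Q)$. Every mixed solution can be rounded, in expected polynomial time, to locations with $E\,C(x)\le(1+60M)F(\mu)$.*

*Proof.* Consider the convex body $S=\{z:|z|\le\sqrt N,\ \|z\|\le2Q\}$. By Markov's inequality it fills at least $3/4$ of the Euclidean ball of radius $\sqrt N$. Hence

$$\operatorname{vol}(S\setminus(S+h))\le|h|V_{N-1}N^{(N-1)/2}\le|h|\operatorname{vol}S .$$

So translating the uniform density $k_\sigma$ on $\sigma S$ by $h$ changes it by at most $2\min\{1,\|h\|/\sigma\}$ in $L^1$.

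For a measure $\mu$ put

$$d_\mu(y)=\int\|y-y'\|^Kd\mu(y'),\qquad r(\mu)=\int d_\mu\,d\mu .$$

Writing $W=W(\mu,\nu)$, we have $|d_\mu(y)-d_\nu(y')|\le\|y-y'\|^K+W$ and $|r(\mu)-r(\nu)|\le2W$.

Draw levels as in Step 3. Independently draw $\xi$ with $\ln\xi$ uniform on $[-\ln2Q,0]$, and put $\Xi=(2Q\xi)^K$. Then $\Xi\ge1$ and $E\Xi\le M$. For a level $\ell\ge r(\mu)$ define

$$\sigma=\xi\ell^{1/K},\qquad f_\mu(z)=\int\big(1-d_\mu(y)/2\ell\big)_+k_\sigma(z-y)\,d\mu(y).$$

The integral of $f_\mu$ is at least $1/2$. For each level let points arrive as a uniform Poisson process in $\mathbb R^N\times(0,\infty)$. Let $T_\ell\mu$ be the first component of the first arrival under the graph of $f_\mu$. By construction,

$$d_\mu(T_\ell\mu)\le2\ell+(2Q\sigma)^K\le3\ell\Xi. \tag{9}$$

Round $\mu$ to $T_{\ell(r(\mu))}\mu$, where $T_0$ sends a point mass to its location. Only arrivals under the finitely many relevant graphs have to be generated.

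Suppose $r(\mu)\le r(\nu)$ and $r(\nu)>0$; two point masses need no argument. By (9), $\|T_\ell\mu-T_{e\ell}\mu\|^K\le12\ell\Xi$. By (5), raising $\mu$ to the level of $\nu$ therefore costs at most $24MW$ in expectation.

At that level $\ell$, an optimal coupling $(y,y')$ gives

$$\|f_\mu-f_\nu\|_{L^1}\le W/\ell+2E\min\{1,\|y-y'\|/\sigma\}.$$

The points $T_\ell\mu$ and $T_\ell\nu$ differ with probability at most $2\|f_\mu-f_\nu\|_{L^1}$. By (9), the $K$th power of their distance is at most $6\ell\Xi+W$. Given $\ell$ and $\xi$, its expectation is thus at most

$$W+12\Xi W+24(2Q)^KE\,\sigma^K\min\{1,\|y-y'\|/\sigma\}.$$

Since $\int_0^\infty\sigma^{K-1}\min\{1,d/\sigma\}\,d\sigma=d^K/(K\eta)$, the average over $\xi$ is at most $(1+36M)W$. Add the two contributions. ∎

The lower bound rests on a property of arbitrary vector fields. A Gaussian estimate of the divergence can change only slowly with the scale of observation, and the constant does not depend on $N$. Write $[Y]=E|Y|^K$, so that $[Y+Y']\le[Y]+[Y']$.

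**LEMMA 6.** *Let $D:\mathbb R^N\to\mathbb R^N$ be bounded, measurable and periodic, with a cube $\Omega$ as period cell. Let $x$ be uniform on $\Omega$ and independent of $G$. For $t>0$ put*

$$\Delta_t=D(x+tG)-D(x),\qquad Y_t=\langle D(x+tG)-D(x-tG),G\rangle/t .$$

*Then $[Y_1]\le2[D(x)]$ and $[Y_{2t}-Y_t]\le60\,t^{-K}[\Delta_t]$.*

*Proof.* Modulo the periods, $x$ plus any function of the normal vectors is uniform and independent of those vectors. Also, $[\langle v,G\rangle]\le|v|^K$ for fixed $v$. Applied to $x\pm G$, these two facts give the first assertion.

Let $h,h',h''$ be independent copies of $tG$, and put $\kappa=t^K[\Delta_t]$. Define

$$S(h)=\langle D(x+h)-D(x),h\rangle,\qquad\bar S(h)=S(h)+S(-h).$$

Direct expansion gives

$$\begin{aligned}S(h+h')-S(h)-S(h')={}&\langle D(x+h+h')-D(x+h),h\rangle\\&+\langle D(x+h+h')-D(x+h'),h'\rangle .\end{aligned}$$

In the first term, $h$ is independent of the pair consisting of $h'$ and of $x+h$ modulo the periods. The second term is symmetric. Hence

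$$[S(h+h')-S(h)-S(h')]\le2\kappa. \tag{10}$$

The vectors $h+h'$ and $h-h'$ are independent copies of $\sqrt2\,tG$, and $[\Delta_{\sqrt2t}]\le2[\Delta_t]$. So (10) at that scale gives

$$[S(2h)-S(h+h')-S(h-h')]\le6\kappa .$$

Combining this with (10) for $(h,h')$ and for $(h,-h')$ yields

$$[S(2h)-2S(h)-\bar S(h')]\le10\kappa. \tag{11}$$

Comparing (11) with its version for $(h,h'')$ gives $[\bar S(h')-\bar S(h'')]\le20\kappa$, and therefore $[\bar S(h')-\bar S(h)]\le20\kappa$. Adding (11) to its version for $(-h,h')$ gives $[\bar S(2h)-2\bar S(h)-2\bar S(h')]\le20\kappa$. Together these imply

$$[\bar S(2h)-4\bar S(h)]\le60\kappa .$$

The lemma follows because $Y_t=\bar S(tG)/t^2$. ∎

**LEMMA 7.** *$\Gamma\ge\eta\,(N/Q)^K/(2200\ln2Q)$.*

*Proof.* Take $\epsilon>0$ and a finite family of finitely supported measures, including a point mass. There is a random map $B$ of this family into $\mathbb R^N$, with finitely many realizations, which sends point masses to their locations and satisfies

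$$E\|B\mu-B\nu\|^K\le\Gamma W(\mu,\nu)+\epsilon\quad\text{for all pairs.} \tag{12}$$

Otherwise, separate the convex hull of the vectors $(\|B\mu-B\nu\|^K)$ from the set of vectors bounded above by $\Gamma W+\epsilon$. This gives nonnegative weights, not all zero, with $C^*\ge\Gamma F+\epsilon\sum w$, contrary to (2).

Let $\nu_x$ be the law of $x+G$. Its $W$-distance from the point mass at $x$ is at most $Q^K$. Moreover,

$$W(\nu_x,\nu_{x+h})\le\min\{\|h\|^K,2\|h\|\}.$$

Translation gives the first bound. For the second we may assume $r=|h|\le\|h\|\le1$. Let the components orthogonal to $h$ agree, and couple the components along $h$ maximally. With $\varphi$ the normal density, the cost is at most

$$(\|h\|/r)^K\!\int|s|^K|\varphi(s)-\varphi(s-r)|\,ds\le\|h\|\int(1+|s|)|s|\varphi(s)\,ds\le2\|h\| .$$

Divide a large cube $\Omega$ into small cubes. On each, approximate the $\nu_x$ in the metric $W$ by one finitely supported measure, and the point masses by one point mass. Then (12), with a smaller $\epsilon$, yields a random step function $B$ such that, for $x,x+h\in\Omega$,

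$$\begin{aligned}E\|B(x)-x\|^K&\le\Gamma Q^K+\epsilon,\\ E\|B(x+h)-B(x)\|^K&\le\Gamma\min\{\|h\|^K,2\|h\|\}+\epsilon .\end{aligned}$$

Let $D$ be the periodic extension of $B(x)-x$, and let $[\cdot]$ include the average over $B$. Write $o(1)$ for terms that vanish as $\epsilon\to0$ and $\Omega$ grows, with $N$ and $t$ fixed. The event $x+tG\notin\Omega$ contributes only such terms, by the first bound on $B$. Thus

$$[D(x)]\le\Gamma Q^K+o(1),\qquad[\Delta_t]\le2\Gamma t^KQ^K+o(1).$$

Off that event, $\Delta_t+tG=B(x+tG)-B(x)$. The linear bound on the increments of $B$ then gives

$$[Y_t+2|G|^2]\le2t^{-K}E\big(|G|^K|\Delta_t+tG|^K\big)\le4\Gamma t^\eta Q^{1+K}+o(1).$$

Take $t=2^{-J}$ with $J=\lceil\eta^{-1}\log_2Q\rceil$, so that $t^\eta Q\le1$. Passing from $Y_t$ to $Y_1$ by $J$ applications of Lemma 6, we obtain

$$[2|G|^2]\le(4+120J+2)\,\Gamma Q^K .$$

The Paley–Zygmund inequality gives $\Pr\{|G|^2\ge N/2\}\ge1/12$, so the left side is at least $N^K/12$. Finally, $6+120J\le126\,\eta^{-1}\log_22Q$. ∎

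**THEOREM 3.** *Fix $0<K<1$ and $2\le p<\infty$. For $l_p$ distances in dimension $N\ge2$,*

$$c_1\frac{N^{K/2}}{\ln N}\le\Gamma\le c_2\frac{N^{K/2}}{\ln N},$$

*where $c_1,c_2>0$ depend only on $K$ and $p$. For rational $K,p$ and each fixed $N$, locations meeting the upper bound in expectation can be found in expected polynomial time.*

*Proof.* The norm $N^{1/2-1/p}\|x\|_p$ dominates $|x|$ and has $\sqrt N\le Q\le\sqrt{pN}$. Apply Lemmas 5 and 7. For the algorithm, round the solution of the linear program in Theorem 2. ∎

In particular, for fixed $K$ the guarantee of Theorem 1 is within a factor $O(\log N)$ of the threshold.

## 6. SLIGHT ECONOMIES OF SCALE

Let $\gamma$ be the infimum of $\gamma'$ over all decompositions (6). This is the constant for factoring the identity through $l_1$, which equals the absolute projection constant of the dual norm (see Tomczak-Jaegermann 1989). Clearly $\gamma=1$ for rectangular distances.

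**PROPERTY 3.** *For Euclidean distances $\gamma=N\,E|s_1|$, where $s$ is uniform on the unit sphere. This is $4/\pi$ for $N=2$ and $3/2$ for $N=3$.*

*Proof.* Averaging (6) over the sphere gives $\gamma'\ge E|s_1|\sum|\phi_i||v_i|$, and $\sum|\phi_i||v_i|\ge\sum\phi_i(v_i)=N$. Conversely, approximate $x=N\,E\langle s,x\rangle s$ by a finite sum and correct the error with $N$ small terms. ∎

Return to an arbitrary norm, and fix $0<\epsilon<1$.

**LEMMA 8.** *There are finitely many integer vectors $h_k$, including the coordinate vectors, numbers $c_k>0$, and a seminorm $\Psi$ on $N\times N$ matrices such that*

$$\sum c_k\|h_k\|\le1+\epsilon,\qquad\Psi(I)\ge(1-\epsilon)\gamma,$$

*and $\Psi(M)\le\sum c_k\|Mh_k\|$ whenever $M$ has rank one.*

*Proof.* Choose the $h_k$ so that the convex hull of the $\pm h_k/\|h_k\|$ contains the ball of radius $1-\epsilon$. To each decomposition $I=\sum v_i\otimes\phi_i$ associate the vector with entries $\sum_i\|v_i\||\phi_i(h_k)|/\|h_k\|$. These vectors form a convex set, and each has an entry at least $(1-\epsilon)\gamma$.

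By separation, one fixed weighted average of the entries is always at least $(1-\epsilon)\gamma$. Divide its weights by the $\|h_k\|$ and increase them slightly to obtain the $c_k$. Let $\Psi(M)$ be the infimum of $\sum_{i,k}c_k\|v_i\||\phi_i(h_k)|$ over decompositions $M=\sum v_i\otimes\phi_i$. ∎

Let $1/\delta$ be a positive integer and let $\Omega=[0,1)^N$. Link the points $u$ and $u+\delta h_k$ of $\delta\mathbb Z^N$, with weight $c_k\delta^{N-1}$, whenever at least one of them lies in $\Omega$. The nodes in $\Omega$ are new facilities. The other linked nodes are demand points, fixed at their lattice positions. Denote the optimum by $C_\delta^*$.

**LEMMA 9.** *There is a number $T$, independent of $K$, such that*

$$\liminf_{\delta\to0}C_\delta^*\ge T^{-\eta}\,\frac{1-\epsilon}{1+\epsilon}\,\gamma .$$

*Proof.* Pass to a sequence along which $C^*_\delta$ tends to its lower limit, which we may assume finite. By Property 1 there are solutions of cost at most $(1+\epsilon)C_\delta^*$ lying in a fixed set of diameter $T$.

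For $x\in\Omega$, let $B_\delta(x)$ be the location of node $\delta\lfloor x/\delta\rfloor$. Elsewhere put $B_\delta(x)=\delta\lfloor x/\delta\rfloor$. Then

$$\sum_k\frac{c_k}\delta\int_{\Omega\cup(\Omega-\delta h_k)}\|B_\delta(x+\delta h_k)-B_\delta(x)\|^Kdx\le(1+\epsilon)C_\delta^*. \tag{13}$$

Each difference here satisfies $\|\cdot\|\le T^\eta\|\cdot\|^K$. Since the coordinate vectors occur among the $h_k$, the $B_\delta$ have uniformly bounded variation on bounded sets.

We use the standard compactness, semicontinuity and slicing theorems for such functions (Ambrosio et al. 2000, Chapter 3). A subsequence converges locally in $L^1$ to a function $B$ of locally bounded variation, with $B(x)=x$ off $\Omega$. Its derivative $\nabla B$ is a matrix-valued measure. Because $B(x)-x$ is supported in $\bar\Omega$, we have $\nabla B(\bar\Omega)=I$.

Write $\nabla B=M\,d\tau$, with $\tau$ its total variation. The difference quotients of $B_\delta$ in direction $h_k$ converge as distributions to $(\nabla B)h_k$. Lower semicontinuity on open sets decreasing to $\bar\Omega$ gives

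$$\int_{\bar\Omega}\sum_kc_k\|Mh_k\|\,d\tau\le T^\eta(1+\epsilon)\liminf C_\delta^*. \tag{14}$$

Now we use $K<1$. Let $\Omega'$ be a closed cube interior to $\Omega$, let $e_i$ be a coordinate vector, and let $s>0$ be small. Chain $\lfloor s/\delta\rfloor$ steps in (13) and pass to the limit. This gives

$$\int_{\Omega'}\|B(x+se_i)-B(x)\|^Kdx=O(s).$$

The $K$th power of the difference quotient therefore has integral $O(s^\eta)$, which tends to zero. These quotients converge in measure to the density of the absolutely continuous part of $(\nabla B)e_i$. That part must vanish in $\Omega$, so $\nabla B$ is singular on $\bar\Omega$.

By the theorem of Alberti (1993), the singular part of the derivative of a function of bounded variation has rank one almost everywhere with respect to its variation. By Lemma 8 and convexity, the left side of (14) is then at least

$$\int_{\bar\Omega}\Psi(M)\,d\tau\ge\Psi(I)\ge(1-\epsilon)\gamma.\qquad∎$$

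**THEOREM 4.** *For every norm on $\mathbb R^N$,*

$$\lim_{K\uparrow1}\Gamma=\gamma .$$

*Any factor greater than $\gamma$ is attained in expectation by the algorithm of Corollary 1 when $K$ is close enough to 1.*

*Proof.* Fix a decomposition (6) with $\gamma'$ close to $\gamma$. Since $A(K)q^\eta\gamma'^K\to\gamma'$, Corollary 1 gives the last assertion and $\limsup\Gamma\le\gamma$.

For the converse, use the instances of Lemma 9 and put $J=\lceil\eta/\delta\rceil$. Give facility $u$ the law of $u+\delta\sum_kj_kh_k$, where the $j_k$ are independent and uniform on $\{0,\dots,J-1\}$.

For linked facilities $u$ and $u+\delta h_k$, one law is carried to the other by moving mass $1/J$ through $J\delta h_k$. There are at most $\delta^{-N}$ such links for each $k$. Together they cost at most

$$(J\delta)^{-\eta}\sum c_k\|h_k\|^K\le\eta^{-\eta}\sum c_k\|h_k\|^K .$$

There are $O(\delta^{1-N})$ links to demand points, each with $W=O((\eta+\delta)^K)$. These constants do not depend on $K$. By (2) and Lemma 9,

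$$\Gamma\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{T^{-\eta}\gamma}{\eta^{-\eta}\sum c_k\|h_k\|^K+O(\eta^K)} .$$

Let $K\to1$, and then let $\epsilon\to0$. ∎

Since $1.27<4/\pi<1.28$, Theorems 2 and 4 give the statement about the Euclidean plane made at the outset.

Two matters remain unresolved. No closed form for $\Gamma$ is obtained at a fixed $K$ and $N$. Also, the order of growth in $N$ is not determined for $1\le p<2$. There, up to constants depending on $K$, Lemmas 5 and 7 and Corollary 1 place $\Gamma$ between $N^{K(1-1/p)}/\ln N$ and $\min\{N^{K/p}/\ln N,\ N^{1-K/p}\}$.

## REFERENCES

ALBERTI, G. 1993. Rank One Property for Derivatives of Functions with Bounded Variation. *Proc. Roy. Soc. Edinburgh A* **123,** 239–274.

ALEXANDER, S. B., AND R. L. BISHOP. 1998. Warped Products of Hadamard Spaces. *Manuscripta Math.* **96,** 487–505.

AMBROSIO, L., N. FUSCO AND D. PALLARA. 2000. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

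BRIMBERG, J., AND R. F. LOVE. 1993. Global Convergence of a Generalized Iterative Procedure for the Minisum Location Problem with $l_p$ Distances. *Opns. Res.* **41,** 1153–1163.

CĂLINESCU, G., H. KARLOFF AND Y. RABANI. 2005. Approximation Algorithms for the 0-Extension Problem. *SIAM J. Comput.* **34,** 358–372.

CHARIKAR, M., C. CHEKURI, A. GOEL, S. GUHA AND S. PLOTKIN. 1998. Approximating a Finite Metric by a Small Number of Tree Metrics. *Proc. 39th FOCS,* 379–388.

CHEKURI, C., S. KHANNA, J. NAOR AND L. ZOSIN. 2004. A Linear Programming Formulation and Approximation Algorithms for the Metric Labeling Problem. *SIAM J. Discrete Math.* **18,** 608–625.

CHEN, Q., AND W. ZHU. 2026. Almost Tight Hardness of Approximation for 0-Extension. arXiv:2611.33928.

COOPER, L. 1968. An Extension of the Generalized Weber Problem. *J. Regional Sci.* **8,** 181–197.

KHOT, S. 2002. On the Power of Unique 2-Prover 1-Round Games. *Proc. 34th STOC,* 767–775.

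KHOT, S., G. KINDLER, E. MOSSEL AND R. O'DONNELL. 2007. Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs? *SIAM J. Comput.* **37,** 319–357.

KLEINBERG, J., AND É. TARDOS. 2002. Approximation Algorithms for Classification Problems with Pairwise Relationships. *J. ACM* **49,** 616–639.

LAI, Z.-R., X. WU, L. FANG, Z. CHEN AND C. LI. 2024. De-singularity Subgradient for the $q$-th-Powered $\ell_p$-Norm Weber Location Problem. arXiv:2412.15546.

LANG, U., AND V. SCHROEDER. 1997. Kirszbraun's Theorem and Metric Spaces of Bounded Curvature. *Geom. Funct. Anal.* **7,** 535–560.

LEE, J. R., AND A. NAOR. 2005. Extending Lipschitz Functions via Random Metric Partitions. *Invent. Math.* **160,** 59–95.

LI, C. T., AND V. ANANTHARAM. 2019. Pairwise Multi-marginal Optimal Transport and Embedding for Earth Mover's Distance. arXiv:1908.01388.

MANOKARAN, R., J. NAOR, P. RAGHAVENDRA AND R. SCHWARTZ. 2008. SDP Gaps and UGC Hardness for Multiway Cut, 0-Extension, and Metric Labeling. *Proc. 40th STOC,* 11–20.

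MORRIS, J. G. 1981. Convergence of the Weiszfeld Algorithm for Weber Problems Using a Generalized "Distance" Function. *Opns. Res.* **29,** 37–48.

MOSSEL, E., R. O'DONNELL AND K. OLESZKIEWICZ. 2010. Noise Stability of Functions with Low Influences: Invariance and Optimality. *Ann. Math.* **171,** 295–341.

OPENAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

ROSEN, J. B., AND G. L. XUE. 1993. On the Convergence of a Hyperboloid Approximation Procedure for the Perturbed Euclidean Multifacility Location Problem. *Opns. Res.* **41,** 1164–1171.

SCHOENBERG, I. J. 1937. On Certain Metric Spaces Arising from Euclidean Spaces by a Change of Metric and Their Imbedding in Hilbert Space. *Ann. Math.* **38,** 787–793.

TOMCZAK-JAEGERMANN, N. 1989. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals.* Longman, Harlow.

XUE, G., AND Y. YE. 1997. An Efficient Algorithm for Minimizing a Sum of Euclidean Norms with Applications. *SIAM J. Optim.* **7,** 1017–1036.
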